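# SELECTING THE SAFEST DESIGN WHEN THE RARITY PARAMETER CAN BE TUNED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Among finitely many simulated designs, we must select with probability $1-\delta$ the one least likely to fail when each of its $n$ components is independently faulty with a small probability $\gamma$. If every run uses $\gamma$, the cost is known to be governed by the second safest design. We determine how far this cost can be lowered when runs may use other fault probabilities and only pass or fail is observed. The designs are fixed, $n$ is known, and fewer than $r$ faults are known to be harmless. Suppose that the safest design is coherent, and that the two smallest failure probabilities have orders $\gamma^{\alpha_1}$ and $\gamma^{\alpha_2}$, with $\alpha_2>r$ and limiting ratio below one. With one tunable fault probability, the optimal cost for each $\delta<1/2$ has order $\gamma^{-\theta}$, where $\theta=(\alpha_2-r)\min\{2,\alpha_1/(\alpha_1-r)\}$. With several, $\theta$ is given by fractional covers of the cuts of the safest design. Our algorithm matches the leading constant of the lower bound when $\gamma$ and $\delta$ both tend to zero, at any relative rate.

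## 1 INTRODUCTION

In models of power grids, storage systems and error-correcting codes, system failure is rare because it takes several unlikely faults at once. The fault probability $\gamma$ is usually an input to the simulator. An analyst comparing designs can therefore raise it, observe many failures, and extrapolate. We ask how much this can save when the selected design must be the safest at the true $\gamma$ with probability $1-\delta$.

Bhattacharjee and Juneja (2024) posed the selection of the safest design as a best-arm identification problem whose failure probabilities $f_1(\gamma)<f_2(\gamma)\le\dots\le f_K(\gamma)$ vanish with a rarity parameter $\gamma$. They analyzed a cost-weighted version of the lower bound of Garivier and Kaufmann (2016), and found it to be of order $\log(1/\delta)/f_2(\gamma)$ for separated designs. Kanarios et al. (2024) also treat sampling costs, and Simchowitz et al. (2017) and Aronow et al. (2026) refine the theory at moderate confidence. In these works each arm is sampled only under the distribution by which it is judged.

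Experiments under altered conditions also have a long history. Chernoff (1962) designed accelerated life tests for estimation. Chen et al. (2020) use such tests for selection in a Bayesian log-normal model, and prove consistency of their estimates. Shahabuddin (1994) analyzed importance sampling for highly reliable systems, and Arief et al. (2021) stress that black-box importance sampling can miss failure regions. Beverland et al. (2025) extrapolate logical error rates by fitting an ansatz to the coefficients of the polynomial that we use below. In low-dose risk assessment, Crump et al. (1977) observed that a linear term which the data cannot exclude dominates the upper confidence limit. The same obstruction underlies our lower bound.

Our problem is also a case of the sequential design of experiments (Chernoff 1959), and a Bernoulli analogue of transductive linear bandits (Fiez et al. 2019). The first theory lets $\delta\to0$ with the problem fixed, and the second does not exploit vanishing variances. To our knowledge, the optimal dependence on $\gamma$ has not been determined before.

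An example shows what happens. Two designs fail with probabilities about $x^3$ and $x^2$ when the fault probability is $x$, and $\gamma=10^{-4}$. Simulation at $\gamma$ takes of order $10^8$ runs. Runs at moderate $x$ reveal that pairs of faults often bring down design 2, which bounds $f_2(\gamma)$ from below. The difficulty lies with design 1. It might hide a flaw through which a single fault causes failure with probability about $10^{-4}$, and that would reverse the ranking. The flaw adds about $10^{-4}x$ to the failure probability. At large $x$ this is masked by $x^3$, and at small $x$ it hardly ever occurs. It is best sought near $x=10^{-2}$, at a cost of order $10^6$. If design 1 failed with probability $x^5$, the order would be $10^5$. Thus the exponent now depends on the safest design as well.

We make three contributions, for fixed designs with a known number of components, the safest design being coherent. 1) We find the exact exponent of the optimal cost for any grouping of the components into separately tunable groups. This needs condition (A) below, which for separated designs says only that $\alpha_2>r$. 2) Under the same condition, we give an algorithm whose cost is at most $(1+o(1))\log(1/\delta)$ times the instance constant in the lower bound, uniformly over $\delta<1/2$ as $\gamma\to0$. 3) For separated designs we evaluate that constant for one group when $\alpha_1\ge2r$, and for $n$ groups. The latter lower bound applies to every importance sampling scheme on the component states.

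Section 2 gives the model and shows that some structure on the failure curves is needed. Section 3 states the main results. Section 4 presents the algorithm, and Section 5 evaluates the bounds on examples. Proofs are in the appendix.

## 2 BACKGROUND

There are $K\ge2$ designs. Each has $n$ components, divided into $J$ groups of sizes $n_1,\dots,n_J$. In a run at *level* $x\in(0,1)^J$, components are faulty independently, those in group $l$ with probability $x_l$. The vector of fault counts equals $k=(k_1,\dots,k_J)$ with probability
$$B_k(x)=\prod_{l=1}^J\binom{n_l}{k_l}x_l^{k_l}(1-x_l)^{n_l-k_l}.$$
Write $|k|=\sum_l k_l$ and $x^k=\prod_l x_l^{k_l}$, and order vectors coordinatewise.

Given the set of faults, a design fails with an unknown probability that does not depend on $x$. Fewer than $r$ faults are known never to cause failure. Every failure curve therefore lies in
$$\mathcal F=\Big\{g=\sum_k a_k(g)B_k:\ a_k(g)\in[0,1],\ \ a_k(g)=0\text{ for }|k|<r\Big\}.$$
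The case $r=1$ is the condition $f_i(0)=0$ of Bhattacharjee and Juneja (2024), and $r=0$ gives no such knowledge. We write $\|h\|=\max_k|a_k(h)|$ for any linear combination $h$ of the $B_k$, and $g(\gamma)$ for $g(\gamma,\dots,\gamma)$.

**$\delta$-correct algorithms:** An algorithm knows $\gamma$, $\delta$, $r$ and the group sizes. At each step it chooses a design $i$ and a level $x$, pays $c_i>0$, and observes only whether an independent run fails. It is *$\delta$-correct* if, for all $(g_1,\dots,g_K)\in\mathcal F^K$, it returns a design not minimizing $g_i(\gamma)$ with probability at most $\delta$, and it stops almost surely when the minimizer is unique. It is not told that the ranking at one level carries over to another. Throughout, $\delta\in(0,1/2)$ and $L=\log(1/\delta)$. We denote the number of runs of design $i$ by $N_i$ and the total cost by $\tau_c$.

Let $d$ be the Bernoulli Kullback-Leibler divergence. Suppose design 1 is the unique safest under the curves $(f_i)$ and is not safest under $(g_i)$. Every $\delta$-correct algorithm satisfies
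$$\sum_i\mathbb E_f[N_i]\,\sup_x d(f_i(x),g_i(x))\ \ge\ d(\delta,1-\delta)\ \ge\ \log\frac1{2.4\delta}.\tag{1}$$
This is the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), with the divergence of each run bounded by its supremum over levels. It is applied to the event that design 1 is returned by a given time, and that time is sent to infinity.

When only the level $\gamma$ is available, the same argument gives the bound of Bhattacharjee and Juneja (2024):
$$\mathbb E[\tau_c]\ge \frac{d(\delta,1-\delta)}{V_\gamma},\qquad V_\gamma=\max_{w}\min_{j\ne1}\inf_{f_1(\gamma)<\mu<f_j(\gamma)}\Big(\frac{w_1}{c_1}d(f_1(\gamma),\mu)+\frac{w_j}{c_j}d(f_j(\gamma),\mu)\Big),\tag{2}$$
where $w$ ranges over probability vectors. Monotonicity of the curves is not enough to improve on this.

**Proposition 1** Let $J=1$, and replace $\mathcal F$ by the class of continuous, strictly increasing maps $g:[0,1]\to[0,1]$ with $g(0)=0$. Then (2) holds even for algorithms that choose their levels freely.

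For the class $\mathcal F$, the relevant quantity is the information available per run against the hypothesis that a design's failure probability is at least $T$:
$$I(f,T)=\min_{g\in\mathcal F:\ g(\gamma)\ge T}\ \sup_x d(f(x),g(x)).$$
The minimum is attained by lower semicontinuity, and is taken to be infinite if no $g$ is feasible.

## 3 THE RARE EVENT REGIME

Fix nonzero curves $f_1,\dots,f_K\in\mathcal F$ that vanish at $0$ and satisfy $f_1(\gamma)<f_2(\gamma)\le\dots\le f_K(\gamma)$ for small $\gamma$. We assume that design 1 is *coherent*, meaning that $a_k(f_1)$ is nondecreasing in $k$. Since the curves are polynomials, as $\gamma\to0$,
$$f_i(\gamma)\sim p_i\gamma^{\alpha_i},\qquad \Delta:=f_2(\gamma)-f_1(\gamma)\sim D\gamma^\beta,$$
with $p_i,D>0$ and $\alpha_2=\min\{\alpha_1,\beta\}$.

We call the instance *separated* if $\lim f_1(\gamma)/f_2(\gamma)<1$, or equivalently $\beta=\alpha_2$. This covers the regimes $\mathbf U_1$ and $\mathbf U_2$ of Bhattacharjee and Juneja (2024), and their regime $\mathbf N$ unless $p_1=p_2$. Constants and $o(1)$ terms may depend on the model and the instance, but never on $\delta$.

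Let $M=\{m:a_m(f_1)>0\}$ be the set of *cuts* of the safest design. Define the weighted fractional covering number
$$\nu(k)=\min\{k\cdot w:\ w\in[0,\infty)^J,\ \ m\cdot w\ge1\text{ for all }m\in M\},$$
and let
$$e_k=\max\{\tfrac12,\,1-\nu(k)\},\qquad \theta=\max_{|k|\ge r}\frac{\beta-|k|}{e_k},\qquad I_\gamma=I(f_1,f_2(\gamma)).\tag{3}$$
We assume that
$$\theta>2(\beta-\alpha_2).\tag{A}$$
For separated instances, (A) is equivalent to $\alpha_2>r$. For other instances it holds, for example, when $J=1$ and $\alpha_1>\max\{r,1\}$; take $k=\alpha_1-1$ in (3).

**Theorem 1** Let design 1 be coherent and let (A) hold. As $\gamma\to0$:

(a) $I_\gamma=\Theta(\gamma^\theta)$.

(b) For all small $\gamma$, every $\delta$-correct algorithm has $\mathbb E[\tau_c]\ge c_1\,d(\delta,1-\delta)/I_\gamma$.

(c) Algorithm 1 is $\delta$-correct and has $\mathbb E[\tau_c]\le(1+o(1))\,c_1L/I_\gamma$, uniformly over $\delta\in(0,1/2)$. Its expected cost on designs $2,\dots,K$ is $o(L/I_\gamma)$.

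The optimal cost is therefore $\Theta(\gamma^{-\theta})$ for each fixed $\delta$. It is asymptotic to $c_1L/I_\gamma$ when $\delta\to0$ as well, however slowly.

To evaluate the constant, let
$$\varphi(z)=z-\log(1+z),\qquad \kappa(s)=\sup_{z>0}\varphi(z)/z^s\quad(1\le s\le2),$$
so that $\kappa(1)=1$ and $\kappa(2)=1/2$.

**Theorem 2** Let design 1 be coherent, and let the instance be separated with $\alpha_2>r$.

(a) If $J=1$, then
$$\theta=(\alpha_2-r)\min\Big\{2,\frac{\alpha_1}{\alpha_1-r}\Big\}.$$

(b) Let $J=1$ and $\alpha_1\ge2r$. Put $S=\{r\}$ if $\alpha_1>\alpha_2$, and $S=\{r,\dots,\lfloor\alpha_1/2\rfloor\}$ if $\alpha_1=\alpha_2$. Then
$$\lim_{\gamma\to0}\frac{I_\gamma}{\gamma^\theta}=\inf_{b\in[0,\infty)^S:\ \sum b_k=D}\Psi(b),\qquad \Psi(b)=\sup_{u>0}\ p_1u^{\alpha_1}\varphi\Big(\frac{\sum_{k\in S}b_ku^k}{p_1u^{\alpha_1}}\Big).\tag{4}$$
When $S=\{r\}$, the limit equals $\kappa(s)\,p_1^{1-s}D^s$ with $s=\alpha_1/(\alpha_1-r)$.

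(c) If $J=n$, so that each component has its own level, then $\theta=\alpha_2-r$ and $I_\gamma\sim D\gamma^{\theta}/\binom nr$. In this case Theorem 1(b) also holds for algorithms that choose the set of faulty components in each run.

Two lemmas identify the exponent. The first limits how much a coefficient can change without being noticed. The second shows that a hidden flaw attains this limit. Call $f\in\mathcal F$ *close to* $f_1$ if the same coefficients equal $0$, the same coefficients equal $1$, and $\|f-f_1\|$ is at most half the smallest positive coefficient of $f_1$.

**Lemma 1** There is a constant $C$ such that, if $g\in\mathcal F$ and $\sup_xd(f_1(x),g(x))\le v$ with $0<v\le1$, then $|a_k(g)-a_k(f_1)|\le Cv^{e_k}$ for all $k$.

**Lemma 2** Under the assumptions of Theorem 1, there is a constant $C$ with the following property. For all small $\gamma$ and every $f$ close to $f_1$, some $g\in\mathcal F$ satisfies $g(\gamma)\ge f(\gamma)+3\Delta$ and $\sup_xd(f(x),g(x))\le C\gamma^\theta$. If $f$ is coherent, so is $g$.

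**Remark 1** Suppose all the designs are coherent. By Lemma 2 and (1), a cost of order $\gamma^{-\theta}d(\delta,1-\delta)$ remains necessary for algorithms that are told so.

**Remark 2** For separated designs, a polynomial saving requires knowing that a design without faults cannot fail. Take $r=0$, $K=2$, unit costs and $\alpha_1>\alpha_2$. Then $V_\gamma\sim f_2(\gamma)/e$ in (2), while Theorem 2 gives $I_\gamma\sim f_2(\gamma)$ for both $J=1$ and $J=n$. Even complete control of the components then improves the leading constant by only a factor of $e$.

**Remark 3** For instances that are not separated, the saving depends on a parity. Let $J=1$, $r\le1$ and $\beta>\alpha_1=\alpha_2=\alpha\ge2$. Then $1/V_\gamma$ has order $f_2(\gamma)/\Delta^2$, with exponent $2\beta-\alpha$. The ratio in (3) increases for $k\le\alpha/2$ and decreases for $k\ge\alpha/2$. Hence $\theta=2\beta-\alpha$ for even $\alpha$, whereas for odd $\alpha$,
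$$\theta=2\beta-\alpha-\min\Big\{1,\frac{2(\beta-\alpha)}{\alpha+1}\Big\}.$$

## 4 PROPOSED ALGORITHM

The algorithm first finds a candidate and then verifies it, a scheme used for structured bandits by Karnin (2016). Verification uses a likelihood ratio against a least favorable curve. The validity of such a ratio against a whole convex hypothesis is the reverse information projection principle (see Grünwald et al. 2024). What needs proof here is that a cheap estimate of the candidate's curve suffices, even though its coefficient errors may be far larger than the flaw being sought.

**The survey:** Let $\ell=\lceil\log(1/\gamma)\rceil$ and $\delta_0=\delta e^{-\ell^2}$. Fix a product grid $X_0\subset(0,1)^J$ with $n_l+1$ points in coordinate $l$. A *survey round* runs each design once at each point of $X_0$.

Interpolation expresses each $a_k(g)$ as a fixed linear combination of the values of $g$ on $X_0$. Let $R$ bound the sum of the absolute weights in every such combination. After $t$ rounds, applying the combinations to the empirical means gives unbiased estimates $\bar a_{ik}$. Put
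$$\rho_t=R\sqrt{\frac2t\log\frac{2^{n+2}Kt^2}{\delta_0}}.$$
Regard the outcomes of all survey rounds as generated in advance. Let $G$ be the event that, for every $t$, all the estimates are within $\rho_t$ of the true coefficients. There are at most $2^n$ vectors $k$, so Hoeffding's inequality and a union bound give $\mathbb P(G^c)\le\delta_0$.

Let $\hat a_{ik}=0$ if $\bar a_{ik}\le\rho_t$. Otherwise let $\hat a_{ik}=1$ if $\bar a_{ik}\ge1-\rho_t$, and $\hat a_{ik}=\bar a_{ik}$ if not. With sums over $|k|\ge r$, define
$$\hat f_i=\sum\hat a_{ik}B_k,\qquad f_i^-=\sum(\bar a_{ik}-\rho_t)^+B_k,\qquad f_i^+=\sum(\bar a_{ik}+\rho_t)B_k.$$

**The test:** Call a pair $(\hat f,T)$ *regular* if $\hat f\in\mathcal F$ takes values in $(0,1)$ and $0<I(\hat f,T)<\infty$. For such a pair there is a finite set of levels $X\supset X_0$ with
$$I_X:=\min_{g\in\mathcal F:\ g(\gamma)\ge T}\ \max_{x\in X}d(\hat f(x),g(x))\ \ge\ (1-1/\ell)\,I(\hat f,T).\tag{5}$$
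Indeed, for each $x$, the feasible $g$ whose divergence at $x$ is at most the right side form a compact set. These sets have empty intersection, so finitely many of them do.

Let $g^*$ attain $I_X$. The Karush-Kuhn-Tucker conditions for this convex program give a probability vector $\xi$, supported on the maximizing levels, and a multiplier $\lambda\ge0$ with $\lambda(g^*(\gamma)-T)=0$, such that
$$g^*\text{ minimizes }\ \sum_x\xi(x)\,d(\hat f(x),g(x))-\lambda g(\gamma)\ \text{ over }\mathcal F.\tag{6}$$
A *test run* draws $x$ from $\xi$ and runs the candidate at $x$. It records
$$Z=\frac{\hat f(x)}{g^*(x)}\ \text{ if the run fails},\qquad Z=\frac{1-\hat f(x)}{1-g^*(x)}\ \text{ if it passes}.$$
The derivative of the sum in (6) at $g^*$, in the direction $g-g^*$, is $1-\mathbb E_g[Z]$. Hence
$$\mathbb E_g[Z]\le1+\lambda\,(T-g(\gamma))\quad\text{for all }g\in\mathcal F,\text{ with equality at }g^*.\tag{7}$$

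**Algorithm 1: Survey and Stress Test**

*Standing rule.* After every survey round, if some $i$ has $f_i^+(\gamma)<f_j^-(\gamma)$ for all $j\ne i$, return $i$.

*Stage 1*

1. Perform survey rounds until some $i^*$ has $\hat f_{i^*}(\gamma)<(1-\ell\rho_t)\hat f_j(\gamma)$ for all $j\neq i^*$.
2. Freeze $\hat f=\hat f_{i^*}$ and $T=\min_{j\ne i^*}f_j^-(\gamma)$.
3. If $(\hat f,T)$ is not regular, perform only survey rounds from now on.

*Stage 2*

4. Perform test runs of design $i^*$, with one survey round after every $\ell$ test runs.
5. Return $i^*$ once the product of the recorded values of $Z$ reaches $1/(\delta-\delta_0)$.

**$\delta$-correctness:** Let the true curves be $(g_i)\in\mathcal F^K$. On $G$ the standing rule never errs, and $T\le\min_{j\ne i^*}g_j(\gamma)$. So on $G$, an error in step 5 requires $g_{i^*}(\gamma)\ge T$. Given any outcome of Stage 1 with this property, (7) makes the product a nonnegative supermartingale starting at one. By Ville's inequality, it reaches the threshold with probability at most $\delta-\delta_0$. The total error probability is thus at most $\delta$. If the safest design is unique, the strong law of large numbers and the standing rule ensure termination.

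**Sample complexity:** The cost bound rests on the next two lemmas. Both hold under the assumptions of Theorem 1, for small $\gamma$, uniformly over $\delta$ and over survey outcomes in $G$.

**Lemma 3** On $G$, step 1 takes $O(\ell^4\gamma^{-2(\beta-\alpha_2)}L)$ rounds. If step 2 is reached, then $i^*=1$, the curve $\hat f$ is close to $f_1$, and
$$\|\hat f-f_1\|\le1/\ell,\qquad |\hat f(\gamma)-f_1(\gamma)|+|T-f_2(\gamma)|=O(\Delta/\ell).$$

**Lemma 4** On $G$, if step 2 is reached, then $(\hat f,T)$ is regular, $Z\le1+o(1)$, and $\mathbb E_{f_1}[\log Z]\ge(1-o(1))I_\gamma$.

## 5 NUMERICAL EXAMPLES

Table 1 evaluates the bounds for $K=2$, $n=5$, $r=1$ and unit costs. The first and last rows use the leading terms of the two safest designs in two experiments of Bhattacharjee and Juneja (2024). The middle row makes the safest design of the first row safer still. The entries come from the formulas, with $\kappa(3/2)\approx0.319$ and $\kappa(5/4)\approx0.432$. They are not simulation results.

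Table 1: Leading coefficient of $\log(1/\delta)$ in the cost as $\gamma\to0$.

| $(\alpha_1,\alpha_2)$ | $(p_1,p_2)$ | Level fixed at $\gamma$, bound (2) | $J=1$ | $J=n$ |
|---|---|---|---|---|
| $(3,2)$ | $(1,2)$ | $1.36\,\gamma^{-2}$ | $1.11\,\gamma^{-3/2}$ | $2.5\,\gamma^{-1}$ |
| $(5,2)$ | $(1,2)$ | $1.36\,\gamma^{-2}$ | $0.97\,\gamma^{-5/4}$ | $2.5\,\gamma^{-1}$ |
| $(2,2)$ | $(1,3)$ | $3.79\,\gamma^{-2}$ | $0.50\,\gamma^{-2}$ | $2.5\,\gamma^{-1}$ |

These are limits for fixed $n$. The interpolation constant $R$ grows quickly with $n$, so the survey may dominate the cost at moderate $\gamma$. Algorithm 1 shows that the limits are attainable, and has not been tuned for practical use.

## A PROOF OF LEMMA 1

In all the proofs, $C$ and $c$ denote positive constants that may change from line to line. For $f\in(0,1)$,
$$d(f,f+h)=f\,\varphi\Big(\frac hf\Big)+(1-f)\,\varphi\Big(\frac{-h}{1-f}\Big).\tag{8}$$
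The representation $\varphi(z)=\int_0^zu/(1+u)\,du$ gives the following bounds:

- $\varphi(z)\ge z^2/(2+2|z|)$ for $z>-1$.
- $\varphi(z)\le z^s$ for $z\ge0$ and $1\le s\le2$.
- $\varphi(z)\le z^2$ and $0\le z\varphi'(z)\le4\varphi(z)$ for $z\ge-1/2$.

We also use the odds $y_l=x_l/(1-x_l)$ and the factor $q=B_0(x)$. Each $B_k(x)/q$ is a fixed positive integer multiple of $y^k$.

Let $h=g-f_1$. By (8) and the first bound, $h^2\le2v(f_1+|h|)$ at every level. Thus $|h|\le\sqrt{2vf_1}+2v$.

Write $f_1=qF(y)$ and $h=qH(y)$. The polynomial $F$ has nonnegative coefficients, and $q\ge2^{-n}$ for $y\in(0,1]^J$. So, for $y,z\in(0,1]^J$,
$$|H(y_1z_1,\dots,y_Jz_J)|\le C\big(\sqrt{vF(y)}+v\big).$$
For fixed $y$, the expression inside the absolute value is a polynomial in $z$ of degree at most $n$. All norms on this space of polynomials are equivalent, so its coefficients obey the same bound:
$$|a_k(h)|\,y^k\le C\big(\sqrt{vF(y)}+v\big).$$

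Taking $y=(1,\dots,1)$ gives $|a_k(h)|\le Cv^{1/2}$. Next take $y_l=v^{w_l}$, where $w$ attains $\nu(k)$. Then $y^m\le v$ for every cut $m$, so $F(y)\le Cv$, while $y^k=v^{\nu(k)}$. This gives $|a_k(h)|\le Cv^{1-\nu(k)}$. The smaller of the two bounds is $Cv^{e_k}$. ∎

## B PROOF OF LEMMA 2

Let $k$ attain the maximum in (3). By (A), $\theta>0$, and so $2(\beta-|k|)\ge\theta>2(\beta-\alpha_2)$. Hence $|k|<\alpha_2=\min\{\alpha_1,\beta\}$, and in particular $a_k(f)=0$. Set
$$\varepsilon=\frac{3\Delta}{B_k(\gamma)}=\Theta(\gamma^{\beta-|k|}),\qquad h=\varepsilon\sum_{m\ge k}(1-a_m(f))B_m,\qquad g=f+h.$$
For small $\gamma$ we have $\varepsilon\le1/2$. Then $g\in\mathcal F$ and $h(\gamma)\ge3\Delta$. The identity $1-a_m(g)=(1-a_m(f))(1-\varepsilon\mathbf 1\{m\ge k\})$ shows that coherence is preserved.

Since $h\le\varepsilon(1-f)$, the second term of (8) is at most $\varepsilon^2$. With $s=1/e_k\in[1,2]$, the first term is at most
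$$h^sf^{1-s}=\big(h/f^{1-e_k}\big)^s.\tag{9}$$
The probability that the count vector is at least $m$ lies between $x^m$ and $2^nx^m$. So $h\le2^n\varepsilon x^k$. Coherence makes $M$ upward closed, and $f$ is close to $f_1$, so also $f\ge cx^m$ for every $m\in M$.

Linear programming duality gives weights $\pi_m\ge0$ on $M$ with $\sum\pi_mm\le k$ and $\sum\pi_m=\nu(k)$. Scale them down so that $\sum\pi_m=\min\{1/2,\nu(k)\}=1-e_k$. Then
$$x^k\le\prod_{m\in M}(x^m)^{\pi_m}\le Cf^{1-e_k}.$$
Thus (9) is at most $C\varepsilon^s$. It follows that $\sup_xd(f(x),g(x))\le C\varepsilon^{1/e_k}\le C\gamma^\theta$. ∎

## C PROOF OF LEMMA 3

The exit condition in step 1 can hold only if $\rho_t<1/\ell$. For such $t$, on $G$ and for small $\gamma$, rounding identifies exactly the coefficients equal to $0$ or $1$. The other coefficients are estimated within $\rho_t$. Hence $\hat f_j$ and $f_j^-$ both equal $(1+O(\rho_t))f_j$.

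Since $\ell\to\infty$, the exit condition implies $f_{i^*}(\gamma)<(1-\ell\rho_t/2)f_j(\gamma)$ for all $j\ne i^*$. So $i^*=1$ and $\rho_tf_2(\gamma)\le2\Delta/\ell$. The stated properties of $\hat f$ and $T$ follow.

Conversely, suppose $\rho_t\le\Delta/(2\ell f_2(\gamma))$. Then $f_1(\gamma)\le(1-2\ell\rho_t)f_j(\gamma)$ for all $j\ne1$, and the exit condition holds. By the definition of $\rho_t$, for $0<\varepsilon\le1$,
$$\rho_t\le\varepsilon\quad\text{for all }t\ge C\varepsilon^{-2}\log\frac1{\delta_0\varepsilon}.\tag{10}$$
Take $\varepsilon=\Delta/(2\ell f_2(\gamma))=\Theta(\gamma^{\beta-\alpha_2}/\ell)$. The logarithm in (10) is then $O(L+\ell^2)=O(\ell^2L)$, which gives the bound on the number of rounds. ∎

## D PROOF OF LEMMA 4

By Lemma 3, $\hat f$ takes values in $(0,1)$ and $T-\hat f(\gamma)\sim\Delta$. Considering the level $\gamma$ shows that $I(\hat f,T)>0$. Lemma 2 gives $I(\hat f,T)=O(\gamma^\theta)$. So the pair is regular.

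Call $k$ *free* if $0<a_k(f_1)<1$. The curves $f_1$ and $\hat f$ differ only in free coefficients, and by $o(1)$. Therefore, uniformly in $x$,
$$f_1/\hat f\to1,\qquad(1-f_1)/(1-\hat f)\to1.\tag{11}$$

*Step 1: the bound on $Z$.* Let $g$ be either $g^*$ or a minimizer in $I(\hat f,T)$, and let $h=g-\hat f$. The divergences on $X_0$ are $O(\gamma^\theta)$, so Pinsker's inequality and interpolation give $\|h\|=o(1)$. Moreover $a_k(h)\ge0$ where $a_k(\hat f)=0$, and $a_k(h)\le0$ where $a_k(\hat f)=1$. Comparing coefficients gives, uniformly in $x$,
$$h/\hat f\ge-o(1),\qquad -h/(1-\hat f)\ge-o(1).\tag{12}$$
For $g=g^*$, this says that $Z\le1+o(1)$.

*Step 2: the value $I_X$.* Let $g$ be a minimizer in $I(\hat f,T)$. Since $h(\gamma)\ge(1-o(1))\Delta$, there is a nonnegative $\varepsilon=o(1)$ such that $g'=f_1+(1+\varepsilon)h$ has $g'(\gamma)\ge f_2(\gamma)$. The signs noted in Step 1, together with $\|h\|=o(1)$, show that $g'\in\mathcal F$.

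Compare $d(f_1,g')$ and $d(\hat f,g)$ term by term in (8). By (11), the prefactors and the arguments of $\varphi$ agree up to factors $1+o(1)$. By (12), the arguments exceed $-1/2$, so $0\le z\varphi'(z)\le4\varphi(z)$ applies. Hence $d(f_1,g')\le(1+o(1))d(\hat f,g)$ uniformly in $x$. With (5),
$$I_\gamma\le(1+o(1))I(\hat f,T)\le(1+o(1))I_X.\tag{13}$$

*Step 3: the multiplier.* Let $g$ now be the curve that Lemma 2 provides for $\hat f$. Then $g(\gamma)\ge T+\Delta$, and (6) gives
$$\lambda\Delta\le\lambda(g(\gamma)-T)\le\sum_x\xi(x)\,d(\hat f(x),g(x))=O(\gamma^\theta).\tag{14}$$

*Step 4: the drift under the true curve.* By (7), the affine function $g\mapsto\mathbb E_g[Z]+\lambda g(\gamma)$ is maximized over the cube $\mathcal F$ at $g^*$. By Step 1, every free coefficient of $g^*$ lies strictly between $0$ and $1$. The function therefore does not depend on the free coefficients, and takes the same value at $f_1$ and $\hat f$. By (14) and Lemma 3,
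$$\mathbb E_{f_1}[Z]-\mathbb E_{\hat f}[Z]=\lambda\big(\hat f(\gamma)-f_1(\gamma)\big)=o(\gamma^\theta).\tag{15}$$

We have $\log Z=Z-1-\varphi(Z-1)$ and $\mathbb E_{\hat f}[\log Z]=I_X\ge0$. By (7) and (14),
$$\mathbb E_{\hat f}[\varphi(Z-1)]\le\mathbb E_{\hat f}[Z]-1\le\lambda(T-\hat f(\gamma))=O(\gamma^\theta).$$
Since $\varphi\ge0$, (11) shows that replacing $\hat f$ by $f_1$ in the left-hand expectation changes it by $o(\gamma^\theta)$. Together with (15), this gives $\mathbb E_{f_1}[\log Z]=I_X+o(\gamma^\theta)$. The claim follows from (13) and Theorem 1(a), whose proof uses only Lemmas 1 and 2. ∎

## E PROOF OF THEOREM 1

(a) Lemma 2 gives $I_\gamma\le C\gamma^\theta$. Applying Lemma 1 to a minimizer in $I_\gamma$ gives
$$\Delta\le C\sum_{|k|\ge r}I_\gamma^{e_k}\gamma^{|k|}.$$
So some $k$ satisfies $I_\gamma\ge c\gamma^{(\beta-|k|)/e_k}\ge c\gamma^\theta$.

(b) Let $g$ attain $I_\gamma$, and let $g'$ be the curve that Lemma 2 provides for $f_1$. If $f_1$ is replaced by $(1-\varepsilon)g+\varepsilon g'$ with $0<\varepsilon<1$, design 1 is no longer safest. By (1) and convexity of $d$,
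$$\mathbb E[N_1]\big((1-\varepsilon)I_\gamma+\varepsilon C\gamma^\theta\big)\ge d(\delta,1-\delta).$$
Let $\varepsilon\to0$.

(c) Correctness was shown in Section 4. On $G$, Lemma 3 and (A) show that step 1 costs $o(\gamma^{-\theta}L)$.

Condition on survey outcomes in $G$ for which step 2 is reached. The values of $\log Z$ are then independent, identically distributed and bounded. Lemma 4 bounds their mean from below and the overshoot from above. By Wald's identity, the expected number of test runs is at most
$$\frac{\log(1/(\delta-\delta_0))+o(1)}{(1-o(1))I_\gamma}=(1+o(1))\frac L{I_\gamma}.$$
The survey rounds of Stage 2 add an expected cost of $O(L/(\ell I_\gamma))$.

It remains to bound the contribution of $G^c$. Let $\sigma$ be the first survey round at which the standing rule applies. On every outcome, $\tau_c\le C\ell\sigma$. The rule applies at round $t$ if $\rho_t$ and all the estimation errors are at most $\Delta/5$. So, whenever $\rho_t\le\Delta/5$, Hoeffding's inequality gives
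$$\mathbb P(\sigma>t)\le2^{n+1}K\exp\big(-t\Delta^2/(50R^2)\big).$$
With (10), this yields $(\mathbb E[\sigma^2])^{1/2}=O(\Delta^{-2}\ell^2L)$. By the Cauchy-Schwarz inequality,
$$\mathbb E[\tau_c\mathbf 1_{G^c}]=O\big(\ell^3\gamma^{-2\beta}e^{-\ell^2/2}L\big)=o(L).$$

Adding the contributions proves the cost bound. Designs $2,\dots,K$ are run only in survey rounds or on $G^c$, which proves the last claim. ∎

## F PROOF OF THEOREM 2

Here $\beta=\alpha_2$. Write $\alpha=\alpha_1$ and $p=p_1$. For $|k|\ge r$,
$$\theta e_k+|k|\ge\beta,\quad\text{with equality exactly when }k\text{ attains the maximum in (3)}.\tag{16}$$

(a) For $J=1$ we have $\nu(k)=k/\alpha$. The ratio in (3) is nonpositive for $k\ge\beta$. For $k<\beta$ it equals
$$\min\Big\{2(\beta-k),\ \frac{\alpha(\beta-k)}{\alpha-k}\Big\}.$$
The first entry is strictly decreasing in $k$. The second is strictly decreasing if $\alpha>\beta$, and constant if $\alpha=\beta$. This gives $\theta$. It also shows that, when $\alpha\ge2r$, the set of maximizers is $S$.

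(b) *Lower bound.* Take a sequence $\gamma\to0$ along which $I_\gamma/\gamma^\theta$ tends to its limit inferior. Write a minimizer in $I_\gamma$ as $f_1+h$, where $h=q\sum_kH_ky^k$. By Lemma 1 and Theorem 1(a), $H_k=O(\gamma^{\theta e_k})$. Pass to a subsequence on which every $H_k\gamma^{-\theta e_k}$ has a limit $b_k$.

For $k<\alpha$ we have $a_k(f_1)=0$, so $b_k\ge0$. From $h(\gamma)\ge\Delta$ and (16), $\sum_{k\in S}b_k\ge D$.

Fix $u>0$ and take $y=u\gamma^{\theta/\alpha}$. The exponent $\theta e_k+k\theta/\alpha$ equals $\theta$ for $2k\le\alpha$, and is larger otherwise. At this level, therefore,
$$f_1\sim pu^\alpha\gamma^\theta,\qquad h=\gamma^\theta\Big(\sum_{2k\le\alpha}b_ku^k+o(1)\Big).$$
Keep only the first term of (8), and use that $\varphi$ increases on $[0,\infty)$. Taking the supremum over $u$ gives $\liminf I_\gamma/\gamma^\theta\ge\Psi((b_k)_{k\in S})$. By the same monotonicity, this is at least the infimum in (4).

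*Upper bound.* Fix $b\in[0,\infty)^S$ with $\sum b_k>D$ and $\Psi(b)<\infty$. Put
$$H(y)=\sum_{k\in S}b_k\gamma^{\beta-k}y^k,\qquad h=qH(y).$$
For small $\gamma$, the curve $f_1+h$ is feasible in $I_\gamma$. Substituting $y=u\gamma^{\theta/\alpha}$ shows that
$$py^\alpha\varphi\Big(\frac{H(y)}{py^\alpha}\Big)\le\Psi(b)\gamma^\theta\quad\text{for all }y>0.\tag{17}$$
We will use $f_1\ge qpy^\alpha$ and $1-f_1\ge q$. Fix $y_0>0$.

Suppose $y\le y_0$. The map $f\mapsto f\varphi(h/f)$ is nonincreasing, because $\varphi$ is convex and $\varphi(0)=0$. By (17), the first term of (8) is thus at most $\Psi(b)\gamma^\theta$. For small $\gamma$, the second is at most $h^2/(1-f_1)\le H(y_0)^2$. For $k\in S$, the exponent $\beta-k=\theta e_k$ exceeds $\theta/2$ unless $k=\alpha/2$, when it equals $\theta/2$. Hence $H(y_0)^2\le(Cy_0^\alpha+o(1))\gamma^\theta$, with $C$ independent of $y_0$.

Suppose $y\ge y_0$. Then $h/f_1\le H(y)/(py^\alpha)\to0$ uniformly, since each $k\in S$ is below $\alpha$. Also $h/(1-f_1)\to0$ uniformly, since $1-f_1\ge\sum_{k\in S}B_k$. Using $\varphi(z)\sim z^2/2$ in both (8) and (17),
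$$d(f_1,f_1+h)=\frac{(1+o(1))\,h^2}{2f_1(1-f_1)}\le(1+o(1))\frac{H(y)^2}{2py^\alpha}\le(1+o(1))\Psi(b)\gamma^\theta.$$

Letting $\gamma\to0$ and then $y_0\to0$ gives $\limsup I_\gamma/\gamma^\theta\le\Psi(b)$. The bound $z\varphi'(z)\le4\varphi(z)$ implies $\Psi((1+\varepsilon)b)\le(1+\varepsilon)^4\Psi(b)$, so the same conclusion holds when $\sum b_k=D$. This proves (4). For $S=\{r\}$, substitute $z=Du^{r-\alpha}/p$.

(c) Now each $k\in\{0,1\}^n$ is a set of components. If $|k|<\beta\le\alpha$, every cut contains a component outside $k$. Taking $w$ to be the indicator of the complement of $k$ gives $\nu(k)=0$. So $\theta=\beta-r$, and the maximizers are the sets of size $r$.

Joint convexity of $d$, and its lower semicontinuity as $x$ tends to a corner, give
$$\sup_xd(f_1(x),g(x))=\max_kd(a_k(f_1),a_k(g)).\tag{18}$$
The right side bounds the divergence of a run with any chosen fault set. Hence (1) and Theorem 1(b) extend to algorithms that make such runs.

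Raise each coefficient with $|k|=r$ from $0$ to $\varepsilon=\Delta/\big(\binom nr\gamma^r(1-\gamma)^{n-r}\big)$. By (18), $I_\gamma\le-\log(1-\varepsilon)\sim D\gamma^\theta/\binom nr$.

Conversely, by (18), a minimizer $g$ has $a_k(g)\le I_\gamma$ for $|k|=r$. By Lemma 1 and (16), the other coefficients contribute $o(\Delta)$ to $g(\gamma)-f_1(\gamma)$. Hence $\binom nr\gamma^rI_\gamma\ge(1-o(1))\Delta$. ∎

## G PROOF OF PROPOSITION 1

We may assume that $\mathbb E[\tau_c]<\infty$. Fix $j\ne1$, a number $\mu\in(f_1(\gamma),f_j(\gamma))$, and a small $\varepsilon>0$. Let $\psi$ equal $0$ up to $\gamma-\varepsilon$, equal $1$ from $\gamma$ onward, and be linear in between. Define
$$g_1(x)=\max\{f_1(x),(\mu+\varepsilon)\psi(x)\},\qquad g_j(x)=\min\{f_j(x),\ \mu+(1-\mu)\psi(x-\varepsilon)\}.$$
Both curves are continuous and nondecreasing and vanish at $0$, and $g_1(\gamma)>g_j(\gamma)$.

Wherever $g_1\ne f_1$, we have $f_1(\gamma-\varepsilon)\le f_1\le g_1\le\mu+\varepsilon$. Wherever $g_j\ne f_j$, we have $\mu\le g_j\le f_j\le f_j(\gamma+\varepsilon)$. The two suprema in (1) are therefore at most $d(f_1(\gamma-\varepsilon),\mu+\varepsilon)$ and $d(f_j(\gamma+\varepsilon),\mu)$.

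Mix each of the two curves with a sufficiently small amount of the corresponding $f_i$. This makes them strictly increasing, preserves their order at $\gamma$, and does not increase the divergences. Applying (1) and letting $\varepsilon\to0$ gives
$$\mathbb E[N_1]\,d(f_1(\gamma),\mu)+\mathbb E[N_j]\,d(f_j(\gamma),\mu)\ge d(\delta,1-\delta).$$
Taking $w_i=c_i\mathbb E[N_i]/\mathbb E[\tau_c]$ yields (2). ∎
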